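# Training GANs with Smooth Discriminators: Global Convergence of Centripetal Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient training of a generative adversarial network (GAN) may cycle, and it may also settle at a collapsed generator. We show that both failures can be excluded when the discriminators are the functions with a fixed bound on the gradient and on its Lipschitz constant. The reason is that a collapsed generator can always be split along a martingale, and the loss has the most negative possible curvature in that direction. For every data distribution on the torus and every initialization, the last iterate of noisy simultaneous or alternating centripetal acceleration converges linearly to any prescribed neighborhood of the data distribution, in mean squared Wasserstein distance. The generator is a finite system of particles, both players take gradient steps, and each step uses one data sample. The rate is proportional to the noise level, whereas general Langevin estimates are exponentially small in it. We also prove a strict saddle property, which applies to any smooth generator network with a surjective Jacobian.

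## 1 Introduction

A *generative adversarial network* [11] fits a generated distribution $\mu_\theta$ to a data distribution $\nu$ through a game against a discriminator. In the form introduced by the Wasserstein GAN [2], the game is

$$\min_\theta\max_{D\in\mathcal D}\;V(\theta,D)=\int D\,d\nu-\int D\,d\mu_\theta .\tag{1.1}$$

Peng, Dai, Zhang and Cheng [18] proposed *Simultaneous* and *Alternating Centripetal Acceleration* (SCA and ACA) to suppress cycling in GAN training. They proved linear convergence for bilinear games, and observed that ACA recovers all modes of a Gaussian mixture. They left open the stochastic, online and nonconvex games that actually arise.

Suppressing cycles does not settle this question. Convergence proofs for gradient methods normally require the discriminators to have Lipschitz gradients, and then deliver a stationary point [8, 14, 23]. But a generator whose outputs all coincide can be stationary. We ask whether a fixed class of smooth discriminators can force gradient training all the way to the data distribution.

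The answer is yes, and it comes from two observations. First, a duality theorem of Bołbotowski and Bouchitté [4] expresses the loss for this class as the cost of spreading $\mu_\theta$ and $\nu$ by martingale steps. Along the step of $\mu_\theta$, the curvature of the loss is exactly the smallest value that smoothness allows. Second, because this curvature is extremal, the usual distance estimate for weakly convex minimization loses nothing when it is applied to the endpoint of the step. Choosing the endpoint as a function of the *future* noise then yields a strict decrease.

The main contributions are the following.

1. We show that the loss has no spurious local minimum over distributions (Corollary 3.2). With finitely many generated points, its Gaussian smoothing has a quantitative strict saddle property (Theorem 3.3). Hence second-order stationary points of any generator network with a surjective Jacobian are nearly optimal (Corollary 3.4).
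2. Against any nearly optimal discriminator, a noisy particle generator converges linearly from every initialization (Theorem 3.5). The numbers of steps and particles are polynomial in the dimension, the inverse accuracy and the number of points needed to quantize the data.
3. We prove global last-iterate convergence of stochastic SCA and ACA with both players trained by gradient steps (Theorem 3.7). The result includes the regime recommended in [18], where the centripetal coefficient of the generator is of order one and far exceeds the step-size.

**Outline.** Section 2 describes the game and the methods, and discusses related work. Section 3 states the results. Section 4 works out two examples, and Section 5 concludes. The proofs are in the appendix.

## 2 Centripetal Acceleration with Smooth Discriminators

The data distribution $\nu$ is an arbitrary probability measure on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, whose diameter is $R=\sqrt d/2$. Bounded data can be rescaled into $[0,1/2]^d$, which embeds isometrically in $\mathbb T$. Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R^d$. We write $\equiv$ for equality modulo $\mathbb Z^d$, and $\mathcal W_p$ for the Wasserstein distances on $\mathbb T$. The letter $C$ denotes absolute constants.

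The discriminator class and the loss are

$$\mathcal D=\{D\in C^1(\mathbb T):\ |\nabla D|\le\ell,\ \operatorname{Lip}(\nabla D)\le1\},\qquad f(\mu)=\max_{D\in\mathcal D}\int D\,d(\nu-\mu).$$

The constant $1$ is a normalization. The second constraint implies $|\nabla D|\le R$, so we assume $0<\ell\le R$. Modulo constants, $\mathcal D$ is convex and compact in the uniform norm. Clearly $0\le f\le\ell R$.

The generator is described by its outputs $\theta=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ on $N$ latent codes, and $\mu_\theta$ is their empirical measure on $\mathbb T$. We write $f(\theta)=f(\mu_\theta)$. Norms, gradients and Hessians in $\theta$ refer to the inner product $\langle\theta,\theta'\rangle=\frac1N\sum_i\langle x_i,x_i'\rangle$. Thus $\nabla_\theta V=-(\nabla D(x_i))_i$. It follows that $f$ is $\ell$-Lipschitz and that $f+\frac12\|\cdot\|^2$ is convex. A *standard Gaussian* in $(\mathbb R^d)^N$ has independent $\mathcal N(0,I_d)$ blocks.

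The trained discriminator is $D_\phi=\langle\phi,\psi(\cdot)\rangle$, where $\psi:\mathbb T\to\mathbb R^p$ is a feature map with $\|\psi\|\le1/2$. The parameter $\phi$ lies in a compact convex set $\Phi$ of diameter at most $\Lambda$. We require that

- $D_\phi\in\mathcal D$ for all $\phi\in\Phi$;
- every $D\in\mathcal D$ is, up to a constant, within uniform distance $\eta$ of some $D_\phi$.

Fourier features achieve any $\eta>0$ (Section 4.2).

Let $Y_t\sim\nu$ and the standard Gaussians $\xi_t$ be mutually independent. Start from any $\theta_0$ and $\phi_0\in\Phi$, put $D_t=D_{\phi_t}$, and let $g_{-1}=0$ and $h_{-1}=0$. The noisy, projected version of Grad-SCA is

$$g_t=\nabla_\theta V(\theta_t,D_t),\qquad \theta_{t+1}=\theta_t-\alpha_1g_t-\beta_1(g_t-g_{t-1})+\sigma\sqrt{\alpha_1}\,\xi_t,\tag{2.1}$$

$$h_t=\psi(Y_t)-\int\psi\,d\mu_{\theta_t},\qquad \phi_{t+1}=\Pi_\Phi\big(\phi_t+\alpha_2h_t+\beta_2(h_t-h_{t-1})\big).\tag{2.2}$$

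Grad-ACA uses $\theta_{t+1}$ in place of $\theta_t$ in (2.2). The choice $\beta_i=\alpha_i$ gives optimistic gradient steps, and $\beta_i=0$ gives gradient descent-ascent. Throughout,

$$0<\alpha_1\le\tfrac14,\qquad 0\le\beta_1\le\tfrac12,\qquad 0<\sigma\le\tfrac12,\qquad \alpha_2>0,\qquad\beta_2\ge0 .$$

The intuition is as follows. If too much generated mass rests at one point, the best discriminator bends upward there as strongly as its constraint permits. It does so along the whole segments on which that mass should spread. The point is therefore unstable, and there is no barrier to cross. Noise of size $\sigma$ raises the loss by order $\sigma^2$, but its component along those segments lowers the future loss by order $\sigma$.

**Related works.** Chu, Minami and Fukumizu [8] identified bounds on the discriminator's gradient and its Lipschitz constant as two of the conditions for stable training. Their conclusion is stationarity, as is that of the general nonconvex-concave theory [14, 23]. Global results are known for special families of distributions, such as Gaussians [10] and one-layer models [13].

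Other global results use discriminators without a uniform smoothness bound: unrestricted functions [22], exact Kantorovich potentials [16], or Coulomb potentials under regularity assumptions on the densities [6]. For smooth kernels, the global guarantee of [1] assumes a condition along the trajectory. Mean-field Langevin theory [7, 17] applies to general smooth convex losses, but its rates have the form $e^{-c/\sigma^2}$. To our knowledge, no earlier result gives a polynomial rate for arbitrary data and initialization with a smoothness bound that is independent of the accuracy.

Several ingredients are borrowed.

- On $\mathbb R^d$, for equal means and without the gradient bound, Proposition 3.1 is due to Bołbotowski and Bouchitté [4], as is the comparison with $\mathcal W_2$ [5]. We prove the variant needed here by an Ilmanen-type insertion argument; compare [3].
- Moreau envelopes are used as in [9, 23], and the generator is frozen over windows as in [14].
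- Lemma A.4 is the last-iterate device of Shamir and Zhang [20].

Results on escaping saddles, such as [12], assume a strict saddle property. The new parts here are the proof of that property and the coupling with future noise that gives the linear rate.

## 3 Global Convergence for Smooth Discriminators

The data enter the bounds only through a quantization error. Fix $M$ and $\rho$ such that some points $c_1,\dots,c_M$ satisfy $\int\min_j\operatorname{dist}(y,c_j)^2\,d\nu(y)\le\rho^2$, and put

$$e_N=\rho^2+d\sqrt{M/N}.$$

A training set of $M$ points has $\rho=0$. For any $\nu$ and $\rho>0$, one can take $M=\lceil R/\rho\rceil^d$.

### 3.1 The Landscape of the Loss

**Proposition 3.1.** *For every probability measure $\mu$ on $\mathbb T$, there are random points $X\sim\mu$, $Y\sim\nu$ and random vectors $W,U,W'$ of length at most $R$ such that*

$$X+W+U\equiv Y+W',\qquad \mathbb E[W\mid X]=0,\qquad\mathbb E[W'\mid Y]=0,\tag{3.1}$$

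$$f(\mu)=\tfrac12\mathbb E|W|^2+B,\qquad\text{where } B=\mathbb E\big[\ell|U|+\tfrac12|W'|^2\big].\tag{3.2}$$

*In particular, $\mathcal W_2^2(\mu,\nu)\le6(R/\ell)f(\mu)$.*

Write $\Delta=U-W'$, so that $X+W+\Delta\equiv Y$ and $|\Delta|\le2R$.

**Corollary 3.2.** *For $s\in[0,1]$,*

$$f(\operatorname{law}(X+sW))=f(\mu)-\tfrac{s^2}2\mathbb E|W|^2,\qquad f(\operatorname{law}(X+W+s\Delta))\le(1-s)B.$$

*Hence $\nu$ is the only local minimizer of $f$ with respect to $\mathcal W_\infty$, and every local Nash equilibrium of (1.1) satisfies $\mu_\theta=\nu$.*

The distance $\mathcal W_\infty$ allows each particle only a small move, so this does not follow from the convexity of $f$ in $\mu$. The first path may split atoms, which a finite generator cannot do. The next theorem shows that the conclusion survives approximately. Let $\tilde f(\theta)=\mathbb Ef(\theta+\sigma\gamma)$, where $\gamma$ is a standard Gaussian, and let $\kappa=\sqrt{2\log(8R/\sigma)}$.

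**Theorem 3.3.** *At every $\theta$, either $\nabla^2\tilde f(\theta)$ has an eigenvalue below $-1/2$, or*

$$f(\theta)\le\sqrt d\,\|\nabla\tilde f(\theta)\|+\frac{C\kappa\sqrt d}{\sigma}\,(\sigma^2d+e_N).$$

For a target accuracy $\varepsilon\in(0,1/2]$, we use the parameters

$$\sigma=\varepsilon/\sqrt d,\qquad\rho\le\varepsilon,\qquad N\ge Md^2/\varepsilon^4 .\tag{3.3}$$

Now let $G(z;w)$ be any generator network that is $C^2$ in its weights $w$. Let $\Theta(w)=(G(z_i;w))_{i\le N}$ and $\mathcal L=\tilde f\circ\Theta$.

**Corollary 3.4.** *Assume (3.3). Suppose that $\Theta'(w)$ is surjective with singular values at least $m>0$, and that $\|\Theta''(w)\|\le b$. If*

$$\|\nabla\mathcal L(w)\|\le\epsilon_1,\qquad\nabla^2\mathcal L(w)\succeq-\epsilon_2I,\qquad \epsilon_2+b\epsilon_1/m\le m^2/2,$$

*then $f(\Theta(w))\le\sqrt d\,\epsilon_1/m+C\kappa d\varepsilon$.*

At exact second-order stationary points, this bound does not depend on the architecture or its conditioning.

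### 3.2 Linear Convergence of the Generator

When $\beta:=\beta_1$ is of order one, the centripetal term is not a small perturbation. Its effect is to replace the loss by a Moreau envelope. The sequence $S_t=\theta_t+\beta g_{t-1}$ satisfies

$$S_{t+1}=S_t-\alpha_1g_t+\sigma\sqrt{\alpha_1}\,\xi_t .\tag{3.4}$$

Define

$$V_\beta(S,D)=\min_\theta\Big\{V(\theta,D)+\frac{\|\theta-S\|^2}{2\beta}\Big\},\qquad f_\beta(S)=\min_\theta\Big\{f(\theta)+\frac{\|\theta-S\|^2}{2\beta}\Big\}.$$

Both problems are strongly convex. Denote their minimizers by $P_D(S)$ and $P(S)$. For $\beta=0$, set $V_0=V$, $f_0=f$ and $P_D=P=\mathrm{id}$. The *gap* and the *lag* at time $t$ are

$$\Gamma_t=f_\beta(S_t)-V_\beta(S_t,D_t)\ge0,\qquad r_t=\|\theta_t-P_{D_t}(S_t)\|.$$

For $\beta=0$ the lag vanishes, and the gap is the suboptimality of $D_t$ against $\theta_t$.

**Theorem 3.5.** *Run (2.1) with arbitrary random discriminators $D_t\in\mathcal D$ such that $\xi_t$ is independent of $(D_0,\dots,D_t,\xi_0,\dots,\xi_{t-1})$. Suppose that*

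$$\mathbb E\Gamma_t+R\,(\mathbb Er_t^2)^{1/2}\le\delta\qquad\text{for all }t\ge t_0.\tag{3.5}$$

*Then, for every $\theta_0$ and all $t\ge t_0$,*

$$\mathbb E\,\mathcal W_2^2(\mu_{\theta_t},\nu)\le Cd\exp\Big(-\frac{\alpha_1\sigma(t-t_0)}{12\sqrt d}\Big)+\frac{Cd}{\ell\sigma}\big(\sigma^2d+\alpha_1d+\delta+e_N\big).$$

For example, take $\ell=R$, the parameters (3.3), $\alpha_1=\sigma^2$ and $\delta\le\varepsilon^2$. Then $\frac1d\mathbb E\mathcal W_2^2$ is $O(\varepsilon)$ after $O(d^2\varepsilon^{-3}\log(1/\varepsilon))$ further steps. This number of steps does not depend on the number of modes, their weights or their separation.

### 3.3 Linear Convergence of Grad-SCA and Grad-ACA

It remains to verify (3.5) for the trained discriminator.

**Proposition 3.6.** *Let $\omega=\alpha_2+2\beta_2$. Both Grad-SCA and Grad-ACA satisfy (3.5) with $t_0=\lceil2/\alpha_1\rceil$ and*

$$\delta=C\Big[\eta+\frac{\Lambda^2\sqrt{\alpha_1}}{\alpha_2}+\Big(\frac{\omega^2}{\alpha_2}+\sqrt{d\omega}+d\alpha_1^{1/4}\Big)\log\frac1{\alpha_1}\Big].$$

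This gives the main result, which makes no assumption on the trajectory.

**Theorem 3.7.** *Let $\nu$ be arbitrary. Assume (3.3) and $\eta\le\varepsilon^2$, and choose*

$$0<\alpha_2\le\Big(\frac{\varepsilon^2}{\Lambda^2+d}\Big)^3,\qquad\alpha_1=\alpha_2^3,\qquad0\le\beta_1\le\frac12,\qquad0\le\beta_2\le\alpha_2^{3/4}.$$

*Then, from every initialization, both Grad-SCA and Grad-ACA satisfy*

$$\frac1d\,\mathbb E\,\mathcal W_2^2(\mu_{\theta_t},\nu)\le C\exp\Big(-\frac{\alpha_1\varepsilon t}{12d}\Big)+C\frac R\ell\,\varepsilon\qquad\text{for all }t\ge0 .$$

## 4 Examples

### 4.1 A Simple Collapsed Game

Let $d=1$, $\nu=\frac12(\delta_{-a}+\delta_a)$ and $0<a\le\min\{\ell,1/4\}$. Place all particles at $0$. Taylor's inequality gives $f(\delta_0)\le a^2/2$. Equality holds for the even periodic discriminator with $D''=1$ on $|x|<a$, $D''=-1$ on $a<|x|<2a$, and $D''=0$ elsewhere.

Since $D'(0)=0$, this collapsed pair is a stationary point of (1.1). Thus stationarity alone cannot imply Theorem 3.7. The noise cannot be omitted either: if $\sigma=0$, particles that start together stay together. In Proposition 3.1 one can take $W=\pm a$ and $U=W'=0$, and the loss along the splitting path is $(1-s^2)a^2/2$.

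### 4.2 Fourier Features and Mixtures of Gaussians

Consider trigonometric polynomials of degree at most $K$ in each coordinate, a space of dimension $p=(2K+1)^d$. Let $\psi$ be its real orthonormal Fourier basis divided by $2\sqrt p$, so that $\|\psi\|=1/2$. Put $\Phi=\{\phi:D_\phi\in\mathcal D,\ \int_{\mathbb T} D_\phi=0\}$. Parseval's identity allows $\Lambda=d\sqrt p$.

The product Jackson kernel of degree at most $K$ is an even probability density with second moment at most $Cd/K^2$. Convolution with it preserves $\mathcal D$ and changes each member by at most $Cd/K^2$. Hence $K=\lceil C\sqrt d/\varepsilon\rceil$ gives $\eta\le\varepsilon^2$.

In any fixed dimension, the numbers of features, particles, samples and iterations in Theorem 3.7 can therefore all be taken polynomial in $1/\varepsilon$, uniformly in $\nu$. This covers the planar mixture of eight Gaussians used in [18], rescaled and wrapped on $\mathbb T$. For arbitrary data the exponent must grow with $d$, because the minimax error of estimating $\nu$ in $\mathcal W_2$ from $t$ samples is at least of order $t^{-1/d}$ [21].

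## 5 Conclusion

A fixed bound on the curvature of the discriminator makes the GAN game smooth, and it also makes mode collapse unstable. We used this to prove a strict saddle property and the global convergence of noisy Grad-SCA and Grad-ACA in a stochastic, online and nonconvex setting.

The results have limits. They concern the loss (1.1) on the torus rather than the logistic loss. The discriminator is projected onto a convex constraint set, which idealizes techniques such as spectral normalization [15]. The convergence theorems treat particle generators; for networks we prove only the landscape statement. The step-sizes are conservative. Finally, the bounds are uniform in $\beta_1\in[0,1/2]$. They show that strong centripetal acceleration converges globally, but not that it is faster than $\beta_1=0$.

## A Proofs in Section 3

### A.1 Proof of Proposition 3.1

First let $\mu=\sum\mu_i\delta_{x_i}$ and $\nu=\sum\nu_j\delta_{y_j}$ be finitely supported. Consider probability measures $\pi$ on

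$$\mathcal K=\{(i,j,w,u,w'):x_i+w+u\equiv y_j+w',\ |u|\le R\},$$

with cost $c=\frac12|w|^2+\ell|u|+\frac12|w'|^2$. Minimize $\int c\,d\pi$ while prescribing the masses of all $i$ and $j$, the integral of $w$ over each $i$, and the integral of $w'$ over each $j$.

The minimum is a proper convex function of these finitely many prescribed values. Bounded cost implies tightness and uniform integrability of $w$ and $w'$. So this function is lower semicontinuous, and the minimum is attained when finite. It therefore equals its biconjugate [19, Theorem 12.2]. For the values prescribed by (3.1), the minimum is thus

$$v=\sup_{a_i,p_i,b_j,q_j}\Big\{\sum_j\nu_jb_j-\sum_i\mu_ia_i+\inf_{\mathcal K}\big[c+a_i+\langle p_i,w\rangle-b_j-\langle q_j,w'\rangle\big]\Big\}.$$

*Step 1: $v\le f(\mu)$.* Fix the multipliers. Adding a constant to all $a_i$ does not change the expression in braces, so we may assume that the infimum is zero. Define

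$$a(z)=\inf\{a_i+\langle p_i,w\rangle+\tfrac12|w|^2:\ x_i+w\equiv z\},$$

$$b(z)=\sup\{b_j+\langle q_j,w'\rangle-\tfrac12|w'|^2-\ell|u|:\ z+u\equiv y_j+w'\}.$$

These functions are finite and periodic. We have $b\le a$, since $u$ can be replaced by its shortest representative. The function $a-\frac12|\cdot|^2$ is concave.

Let $\mathcal B$ be the convex class of periodic $\ell$-Lipschitz functions that become convex after adding $\frac12|\cdot|^2$. Then $b\in\mathcal B$. Indeed, holding $w'$ fixed exhibits $b$ as a supremum of $\ell$-Lipschitz functions, and holding $u$ fixed exhibits $b+\frac12|\cdot|^2$ as a supremum of affine functions.

Let $D$ be the supremum of all members of $\mathcal B$ lying below $a$. Then $D\in\mathcal B$ and $b\le D\le a$. For each $h$, the function

$$\tfrac12D(\cdot+h)+\tfrac12D(\cdot-h)-\tfrac12|h|^2$$

belongs to $\mathcal B$ and lies below $a$, hence below $D$. So $D-\frac12|\cdot|^2$ is concave, while $D+\frac12|\cdot|^2$ is convex. These two properties mean that $D$ has a $1$-Lipschitz gradient, so $D\in\mathcal D$. Finally, $D(x_i)\le a_i$ and $D(y_j)\ge b_j$, which gives $\sum\nu_jb_j-\sum\mu_ia_i\le f(\mu)$.

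*Step 2: equality and boundedness.* Take a minimizing $\pi$ and an optimal $D\in\mathcal D$. We have

$$\begin{aligned}D(X+W)-D(X)&\le\langle\nabla D(X),W\rangle+\tfrac12|W|^2,\\ D(Y+W')-D(X+W)&\le\ell|U|,\\ D(Y)-D(Y+W')&\le-\langle\nabla D(Y),W'\rangle+\tfrac12|W'|^2 .\end{aligned}$$

Adding and taking expectations gives $f(\mu)\le v$. Hence (3.2) holds, and all three inequalities are almost surely equalities.

The first inequality holds for every vector in place of $W$, so the gradients of its two sides agree at $W$. This gives $W=\nabla D(X+W)-\nabla D(X)$, and therefore $|W|\le R$ by periodicity. The same argument applies to $W'$.

For general $\mu$ and $\nu$, approximate them by finitely supported measures and take a weak limit of the joint laws. All variables lie in a fixed compact set, so (3.1) and (3.2) pass to the limit. Lastly,

$$\mathcal W_2^2(\mu,\nu)\le3\,\mathbb E\big[|W|^2+R|U|+|W'|^2\big]\le6(R/\ell)f(\mu).\qquad\square$$

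### A.2 Proof of Corollary 3.2

We have $X+W+s\Delta\equiv Y+(1-s)W'-(1-s)U$. Taylor's inequality at $Y$, the Lipschitz bound and $\mathbb E[W'\mid Y]=0$ give the second claim.

The function $s\mapsto f(\operatorname{law}(X+sW))+\frac{s^2}2\mathbb E|W|^2$ is a supremum of convex functions. It is at most $f(\mu)$ at $s=0$ and $s=1$, hence on $[0,1]$. It is also at least $f(\mu)$, because $\mathbb ED(X+sW)\le\mathbb ED(X)+\frac{s^2}2\mathbb E|W|^2$. This proves the first claim.

If $\mu\ne\nu$, then $f(\mu)>0$. The first path strictly decreases $f$ unless $W=0$ almost surely, in which case the second does. Both paths are continuous in $\mathcal W_\infty$.

At a local Nash equilibrium, $D$ is optimal by linearity, and each $x_i$ is a local maximizer of $D$. Hence $f(\mu')\ge\int D\,d(\nu-\mu')\ge f(\mu_\theta)$ for all $\mu'$ close to $\mu_\theta$ in $\mathcal W_\infty$. Thus $\mu_\theta=\nu$. $\square$

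### A.3 Proof of Theorem 3.3

We first round the coupling to $N$ particles. Assign each data point to its nearest center $c_j$ and lift it to its representative nearest to $c_j$. Replacing each cell by its mean gives a measure $\nu'=\sum_j\nu_j'\delta_{y_j}$ with at most $M$ atoms. By Taylor's inequality, $|\int D\,d(\nu-\nu')|\le\rho^2/2$ for all $D\in\mathcal D$.

Given $\theta$, apply Proposition 3.1 to $\mu_\theta$ and $\nu'$. Then

$$\big|f(\theta)-\tfrac12\mathbb E|W|^2-B\big|\le e_N/2.\tag{A.1}$$

Let $\pi_i$ be the law of the tuple $(W,U,W',Y)$ given $X=x_i$. Under $\pi_i$, the vector $W$ has mean zero. Expectations without an index, such as $\mathbb E|W|$, are averages over $i$.

**Lemma A.1.** *For each $i$, let $(W_i,U_i,W_i',Y_i)\sim\pi_i$, and let $\gamma_i'\sim\mathcal N(0,I_d)$ be independent of this tuple. Suppose that these data are independent for different $i$. Let $s\in[0,1]$, $\sigma'\in[0,1/2]$ and $Z_i=x_i+W_i+s\Delta_i+\sigma'\gamma_i'$. Then*

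$$\mathbb Ef(Z)\le(1-s)B+\sigma'^2d/2+e_N/2 .$$

**Proof.** Put $q_i=(1-s)W_i'+\sigma'\gamma_i'$, so that $Z_i\equiv Y_i+q_i-(1-s)U_i$. For $D\in\mathcal D$,

$$D(Z_i)\ge D(Y_i)+\langle\nabla D(Y_i),q_i\rangle-\tfrac12|q_i|^2-(1-s)\ell|U_i|.$$

Let $\hat\nu_j=\frac1N\sum_i1_{Y_i=y_j}$ and $\hat q_j=\frac1N\sum_iq_i1_{Y_i=y_j}$. After adding a constant, $|D|\le\ell R/2$. Therefore

$$f(Z)\le\frac{\rho^2}2+\frac{\ell R}2\sum_j|\hat\nu_j-\nu_j'|+\ell\sum_j|\hat q_j|+\frac1N\sum_i\Big(\frac{|q_i|^2}2+(1-s)\ell|U_i|\Big).$$

By (3.1), $\hat\nu_j-\nu_j'$ and $\hat q_j$ have mean zero. By independence, their second moments are at most $\nu_j'/N$ and $2R^2\nu_j'/N$. So the two middle terms have total expectation at most $2\ell R\sqrt{M/N}\le\frac d2\sqrt{M/N}$. The last term has expectation at most $(1-s)B+\sigma'^2d/2$. $\square$

Now suppose that $H=\nabla^2\tilde f(\theta)\succeq-\frac12I$. Let $p=\nabla f(\theta+\sigma\gamma)$, which exists almost surely. Then $|p_i|\le\ell$ and $\mathbb Ep=\nabla\tilde f(\theta)$. Differentiating the Gaussian density gives, for unit vectors $u\in\mathbb R^d$,

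$$\mathbb E\big[\langle p_i,u\rangle\langle\gamma_i,u\rangle\big]=\sigma u^TH_{ii}u\ge-\sigma/2.\tag{A.2}$$

The convexity of $f+\frac12\|\cdot\|^2$ gives $\tilde f(\theta)\ge f(\theta)-\sigma^2d/2$. It also gives $f(Z)\ge f(\theta+\sigma\gamma)+\langle p,J\rangle-\frac12\|J\|^2$ for any $Z$, where $J=Z-\theta-\sigma\gamma$. If $Z$ is as in Lemma A.1 with $\sigma'=\sigma$, these facts and (A.1) yield

$$sB+\mathbb E\big[\langle p,J\rangle-\tfrac12\|J\|^2\big]+\tfrac12\mathbb E|W|^2\le\sigma^2d+e_N.\tag{A.3}$$

*Step 1: the gradient controls $B$.* Take the tuples independent of $\gamma$, and let $\gamma'=\gamma$ and $s=\sigma/R$. Then $J=W+s\Delta$, and (A.3) gives

$$B\le2R\|\nabla\tilde f(\theta)\|+2R\,\mathbb E|W|+\frac R\sigma(3\sigma^2d+e_N).\tag{A.4}$$

*Step 2: the Hessian controls $W$.* Take $s=0$. For each $i$, draw two tuples from $\pi_i$, independently of each other and of everything else. Write their first components as $\bar W+au$ and $\bar W-au$, with $a\ge0$ and $|u|=1$. Let $\tau=\langle\gamma_i,u\rangle$, and let $\chi(\tau)$ be $\tau$ clipped to $[-\kappa,\kappa]$.

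- If $a\ge\kappa\sigma$, select the first tuple with probability $\frac12(1+\chi(\tau)/\kappa)$, and otherwise the second. Put $\gamma_i'=\gamma_i+(\tau'-\tau)u$, with a fresh $\tau'\sim\mathcal N(0,1)$.
- If $a<\kappa\sigma$, select by a fair coin and put $\gamma_i'=\gamma_i$.

Given the pair, each tuple is selected with probability $1/2$, and $\gamma_i'$ is a standard Gaussian independent of the selection. So Lemma A.1 applies.

In the first case, $J_i=W_i+\sigma(\tau'-\tau)u$. Since $e^{-\kappa^2/2}=\sigma/(8R)\le1/8$, we have $\ell\,\mathbb E|\tau-\chi(\tau)|\le\sigma/8$ and $\mathbb E[\tau\chi(\tau)]=\mathbb P(|\tau|\le\kappa)\ge7/8$. Conditionally on the pair, using (A.2),

$$\mathbb E\langle p_i,J_i-\bar W\rangle=\mathbb E\Big[\langle p_i,u\rangle\Big(\frac a\kappa\chi(\tau)-\sigma\tau\Big)\Big]\ge-\Big(\frac a\kappa-\sigma\Big)\frac\sigma2-\frac{a\sigma}{8\kappa}\ge-\frac{5a\sigma}{8\kappa},$$

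$$\tfrac12\mathbb E\big[|W_i|^2-|J_i|^2\big]=\frac{a\sigma}\kappa\mathbb E[\tau\chi(\tau)]-\sigma^2\ge\frac{7a\sigma}{8\kappa}-\sigma^2 .$$

The sum of these two quantities is at least $a\sigma/(4\kappa)-\sigma^2$. The same bound holds in the second case, where both vanish.

Averaging over the pair, we have $\mathbb E\langle p_i,\bar W\rangle=0$, and $\mathbb Ea\ge\frac12\mathbb E|W_i|$ by Jensen's inequality. Thus (A.3) gives

$$\frac\sigma{8\kappa}\mathbb E|W|\le2\sigma^2d+e_N.\tag{A.5}$$

By (A.1), $f(\theta)\le\frac R2\mathbb E|W|+B+e_N/2$. Substituting (A.4) and (A.5) completes the proof. $\square$

### A.4 Proof of Corollary 3.4

The chain rule gives $\|\nabla\tilde f\|\le\epsilon_1/m$. For a unit vector $v$, choose $h$ with $\Theta'(w)h=v$ and $\|h\|\le1/m$. Then

$$\nabla^2\tilde f[v,v]=\nabla^2\mathcal L[h,h]-\langle\nabla\tilde f,\Theta''[h,h]\rangle\ge-\frac{\epsilon_2+b\epsilon_1/m}{m^2}\ge-\frac12 .$$

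Apply Theorem 3.3, noting that $\sigma^2d+e_N\le3\varepsilon^2$. $\square$

### A.5 Proof of Theorem 3.5

Write $\alpha=\alpha_1$, $\lambda=\alpha/(1-\beta)\le1/2$ and $F_t=\mathbb Ef_\beta(S_t)\in[0,\ell R]$.

The optimality condition $P_D(S)=S-\beta\nabla_\theta V(P_D(S),D)$ shows that $P_D$ is $\frac1{1-\beta}$-Lipschitz. Hence the gradient $\nabla_SV_\beta(S,D)=\nabla_\theta V(P_D(S),D)$ is $\frac1{1-\beta}$-Lipschitz too. Both $V_\beta(\cdot,D)$ and $f_\beta$ are $\ell$-Lipschitz. Since $\sigma\sqrt d\le R$, equation (3.4) gives

$$\big(\mathbb E\|S_{t+k}-S_t\|^2\big)^{1/2}\le R\big(\alpha k+\sqrt{\alpha k}\big).\tag{A.6}$$

The first lemma extracts a first-order gain from the noise.

**Lemma A.2.** *Let $S$ be fixed, let $\gamma$ be a standard Gaussian, and let $0<\varsigma\le1/2$. Then*

$$\mathbb E\min_{\|Z-S\|\le3R}\Big\{f(Z)+\tfrac12\|Z-S\|^2-\varsigma\langle\gamma,Z-S\rangle\Big\}\le\Big(1-\frac\varsigma{10R}\Big)f_\beta(S)+\frac{\varsigma^2}2+e_N .$$

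**Proof.** Put $s=\varsigma/(10R)\le1/10$, $\theta=P(S)$ and $v=\theta-S$. Then $\|v\|\le\beta\ell$ and $f_\beta(S)\ge f(\theta)+\|v\|^2$. Use the laws $\pi_i$ associated with $\theta$ in Section A.3.

For each $i$, draw two independent tuples from $\pi_i$, with first components $W^1$ and $W^2$. Select the one with the larger $\langle\gamma_i,W\rangle$, breaking ties by a fair coin. By the symmetry of $\gamma_i$, the selected tuple has law $\pi_i$. Moreover,

$$\mathbb E\langle\gamma_i,W_i\rangle=\tfrac12\mathbb E|\langle\gamma_i,W^1-W^2\rangle|\ge\frac{\mathbb E|W_i|}{\sqrt{2\pi}} .$$

Also $\mathbb E|\langle\gamma_i,\Delta_i\rangle|\le4R$, because $\Delta_i$ is one of two vectors that have length at most $2R$ and are independent of $\gamma_i$.

Take $Z=\theta+W+s\Delta$, which is within $3R$ of $S$. Since each $W_i$ has mean zero,

$$\begin{aligned}\tfrac12\mathbb E\|Z-S\|^2&=\tfrac12\mathbb E|W|^2+s\,\mathbb E\langle W,\Delta\rangle+\tfrac12\mathbb E\|v+s\Delta\|^2\\&\le\tfrac12\mathbb E|W|^2+2sR\,\mathbb E|W|+\tfrac34\|v\|^2+6s^2R^2 .\end{aligned}$$

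By Lemma A.1 with $\sigma'=0$, the expected objective at $Z$ is at most

$$(1-s)B+\tfrac12\mathbb E|W|^2-\Big(\frac\varsigma{\sqrt{2\pi}}-2sR\Big)\mathbb E|W|+\tfrac34\|v\|^2+6s^2R^2+4\varsigma sR+\frac{e_N}2 .$$

The coefficient in parentheses is at least $sR$, and $R\,\mathbb E|W|\ge\mathbb E|W|^2$. Also $3/4\le1-s$ and $6s^2R^2+4\varsigma sR\le\varsigma^2/2$. The claim follows from (A.1). $\square$

The second lemma is a distance estimate in which the comparison point may depend on the entire future. Let

$$w_k=\lambda(1+\lambda)^{-k-1},\qquad e_0=7\delta+\tfrac12(\alpha\ell^2+\sigma^2d).$$

Note that $\sum_{k\ge0}w_k=1$ and $\sum_{k\ge0}\lambda k\,w_k=1$.

**Lemma A.3.** *Let $t\ge t_0$ and $n\ge0$, and let $Z'$ be any random point with $\|Z'-S_t\|\le3R$. Then*

$$\sum_{k=0}^nw_k\big(F_{t+k}-\mathbb Ef_\beta(Z')-e_0\big)\le\frac{\mathbb E\|Z'-S_t\|^2}{2(1-\beta)}-\frac{\sigma\sqrt\alpha}{1-\beta}\,\mathbb E\Big\langle\sum_{k=0}^n\frac{\xi_{t+k}}{(1+\lambda)^{k+1}},Z'-S_t\Big\rangle .$$

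**Proof.** Let $Q_j=\|Z'-S_j\|^2/(2(1-\beta))$ and $\bar g_j=\nabla_SV_\beta(S_j,D_j)$. Then $\|g_j-\bar g_j\|\le r_j$. Along every sample path,

$$f_\beta(Z')\ge V_\beta(Z',D_j)\ge f_\beta(S_j)-\Gamma_j+\langle\bar g_j,Z'-S_j\rangle-Q_j .$$

Expanding $Q_{j+1}$ by (3.4) therefore gives

$$\begin{aligned}Q_{j+1}\le{}&(1+\lambda)Q_j+\lambda\big(f_\beta(Z')-f_\beta(S_j)+\Gamma_j+r_j\|Z'-S_j\|\big)\\&+\frac{\sigma\sqrt\alpha}{1-\beta}\langle\xi_j,S_j-Z'\rangle+\frac{\|S_{j+1}-S_j\|^2}{2(1-\beta)} .\end{aligned}$$

Let $j=t+k$. The last term has expectation at most $\frac\lambda2(\alpha\ell^2+\sigma^2d)$, and $\mathbb E\langle\xi_j,S_j-S_t\rangle=0$. By (3.5) and (A.6),

$$\mathbb E\big[r_j\|Z'-S_j\|\big]\le\delta(4+2\lambda k).$$

The $w$-weighted mean of $\lambda k$ over $0\le k\le n$ is at most $1$. Multiply by $(1+\lambda)^{-k-1}$, take expectations, sum over $k$, and drop the nonnegative term $Q_{t+n+1}$. $\square$

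The third lemma passes from averages to the last iterate.

**Lemma A.4.** *Let $v_0\ge\dots\ge v_n\ge v_0/c>0$, and let $m_j$ be the $v$-weighted mean of real numbers $a_j,\dots,a_n$. If $e\ge0$ and $m_j\le a_j+e$ for all $j$, then*

$$m_{n-k}\le m_0+ce\sum_{i=k+1}^n\frac1i\qquad(0\le k\le n).$$

**Proof.** We have $m_{j+1}-m_j=v_j(m_j-a_j)/\sum_{i>j}v_i\le ce/(n-j)$. Sum over $j<n-k$. $\square$

*Step 1: the discounted future loss contracts.* Let $A_t=\sum_{k\ge0}w_kF_{t+k}$ for $t\ge t_0$. Write

$$\sigma\sqrt\alpha\sum_{k\ge0}(1+\lambda)^{-k-1}\xi_{t+k}=\varsigma\gamma,\qquad\varsigma^2=\sigma^2\,\frac{1-\beta}{2+\lambda}\in\Big[\frac{\sigma^2}5,\sigma^2\Big].$$

Here $\gamma$ is a standard Gaussian independent of $S_t$. Let $Z$ be a measurable minimizer in Lemma A.2 with $S=S_t$, and put $Z'=S_t+(1-\beta)(Z-S_t)$. Using $Z$ as a candidate in the definition of $f_\beta(Z')$ gives

$$f_\beta(Z')+\frac{\|Z'-S_t\|^2}{2(1-\beta)}\le f(Z)+\tfrac12\|Z-S_t\|^2 .$$

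Let $n\to\infty$ in Lemma A.3, and apply Lemma A.2 conditionally on $S_t$. We obtain

$$A_t\le(1-s)F_t+e_1,\qquad s=\frac\sigma{12\sqrt d},\qquad e_1=e_0+\frac{\sigma^2}2+e_N .$$

Thus $F_t\ge(1+s)A_t-2e_1$. By the definition of $A_t$,

$$A_{t+1}=(1+\lambda)A_t-\lambda F_t\le(1-\lambda s)A_t+2\lambda e_1 .$$

Consequently,

$$A_t\le\ell R\,(1-\lambda s)^{t-t_0}+2e_1/s.\tag{A.7}$$

*Step 2: the last iterate.* Let $n=\lceil1/\lambda\rceil$, so that $2\le(1+\lambda)^n\le5$. Use Lemma A.4 with $a_j=F_{t+j}$, $v_j=w_j$ and $c=5$. Its hypothesis holds with $e=e_0$, by Lemma A.3 started at time $t+j$ with $Z'=S_{t+j}$. Moreover, $m_0\le2A_t$.

Take $k=\lfloor\sigma^4/\lambda\rfloor$. By (A.6), $F_{t+n}\le m_{n-k}+2\ell R\sigma^2$. The harmonic sum is at most $1+\log(2/\sigma^4)\le C/s$. Hence $F_{t+n}\le2A_t+Ce_1/s$. Combine this with (A.7), and use the bound $F_t\le\ell R$ for the first $n$ steps. This gives

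$$F_t\le C\ell R\exp\big(-\alpha s(t-t_0)\big)+Ce_1/s\qquad(t\ge t_0).\tag{A.8}$$

*Step 3: the Wasserstein distance.* For $\beta>0$, the problem defining $V_\beta$ is $\frac{1-\beta}\beta$-strongly convex. Evaluating it at $P(S_t)$ gives

$$f_\beta(S_t)\ge V_\beta(S_t,D_t)+\frac{1-\beta}{2\beta}\|P(S_t)-P_{D_t}(S_t)\|^2 .$$

So $\|\theta_t-P(S_t)\|\le r_t+\sqrt{2\Gamma_t}$, which also holds for $\beta=0$. Since $r_t=\beta\|\bar g_t-g_{t-1}\|\le R$, we have $\mathbb Er_t^2\le\delta$. Since $f(P(S_t))\le f_\beta(S_t)$, Proposition 3.1 gives

$$\mathbb E\,\mathcal W_2^2(\mu_{\theta_t},\nu)\le C\delta+C(R/\ell)F_t .$$

Substituting (A.8) proves the theorem. $\square$

### A.6 Proof of Proposition 3.6

*Step 1: the lag.* Since $\|h_k\|\le1$, we have $\|\phi_{k+1}-\phi_k\|\le\omega$. So $D_{k+1}-D_k$ has oscillation at most $\omega$ and a $2$-Lipschitz gradient. Taking one gradient step of size $1/2$ on this function shows that its gradient is bounded by $2\sqrt\omega$.

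Let $u_k=(\mathbb E\|g_k-g_{k-1}\|^2)^{1/2}$, so that $u_0\le R$. By (2.1),

$$\big(\mathbb E\|\theta_{k+1}-\theta_k\|^2\big)^{1/2}\le\tfrac12u_k+2R\sqrt{\alpha_1},\qquad u_{k+1}\le\tfrac12u_k+2R\sqrt{\alpha_1}+2\sqrt\omega .$$

Hence $u_k\le u:=5R\sqrt{\alpha_1}+4\sqrt\omega$ for $k\ge1/\alpha_1$. Next,

$$r_k=\beta\|\bar g_k-g_{k-1}\|\le\tfrac12r_k+\tfrac12\|g_k-g_{k-1}\|,$$

so $(\mathbb Er_k^2)^{1/2}\le u$ for such $k$. Both $\theta_k$ and $\theta_{k+1}$ are then within expected distance $2u$ of $P_{D_k}(S_k)$.

*Step 2: regret on an interval.* Let $j\le t$, $n'=t-j+1$ and $\phi\in\Phi$. The projection is nonexpansive, so

$$2\langle\alpha_2h_k+\beta_2(h_k-h_{k-1}),\phi-\phi_k\rangle\le\|\phi-\phi_k\|^2-\|\phi-\phi_{k+1}\|^2+\omega^2 .$$

Summation by parts gives

$$\Big|\sum_{k=j}^t\langle h_k-h_{k-1},\phi-\phi_k\rangle\Big|\le2\|\phi-\phi_j\|+2n'\omega .$$

Since $2\beta_2\le\omega$, it follows that

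$$\frac1{n'}\sum_{k=j}^t\langle h_k,\phi-\phi_k\rangle\le\frac{\|\phi-\phi_j\|^2}{\alpha_2n'}+\frac{2\omega^2}{\alpha_2}.\tag{A.9}$$

*Step 3: the gap.* Let $t\ge2/\alpha_1$, $n=\lceil\alpha_1^{-1/2}\rceil\le1/\alpha_1$ and $S=S_{t-n}$. Let $t-n\le j\le k\le t$, and suppose that $\phi$ is determined by the randomness before step $j$.

The sample $Y_k$ is independent of $(\phi,\phi_k,\theta_k,\theta_{k+1})$. Therefore $\mathbb E\langle h_k,\phi-\phi_k\rangle=\mathbb E[V(\theta,D_\phi)-V(\theta,D_k)]$, where $\theta=\theta_k$ for SCA and $\theta=\theta_{k+1}$ for ACA.

Replacing $\theta$ by $P_{D_k}(S_k)$ costs at most $4\ell u$. At that point the difference is at least $V_\beta(S_k,D_\phi)-V_\beta(S_k,D_k)$, by the definition of $V_\beta$. By (A.6), replacing $S_k$ by $S$ costs at most $4\ell R\sqrt{\alpha_1n}$. Thus (A.9) gives

$$\frac1{n'}\sum_{k=j}^t\mathbb E\big[V_\beta(S,D_\phi)-V_\beta(S,D_k)\big]\le\frac{\mathbb E\|\phi-\phi_j\|^2}{\alpha_2n'}+e_2,\tag{A.10}$$

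where $e_2=2\omega^2/\alpha_2+4\ell u+4\ell R\sqrt{\alpha_1n}$.

Put $a_k=\mathbb E[f_\beta(S)-V_\beta(S,D_k)]$ for $t-n\le k\le t$. Taking $\phi=\phi_j$ in (A.10) verifies the hypothesis of Lemma A.4 for this sequence, with equal weights and $e=e_2$.

For $\beta>0$, the function $V(\theta,D)+\|\theta-S\|^2/(2\beta)$ is continuous, convex in $\theta$ and affine in $D$, and $\mathcal D$ is compact modulo constants. The minimax theorem gives $f_\beta(S)=\max_{D\in\mathcal D}V_\beta(S,D)$; for $\beta=0$ this is the definition. Hence a measurable maximizer $\phi$ of $V_\beta(S,D_\phi)$ over $\Phi$ achieves at least $f_\beta(S)-2\eta$.

Using this $\phi$ with $j=t-n$ in (A.10) bounds the mean of all the $a_k$. Lemma A.4 then yields

$$a_t\le2\eta+\frac{\Lambda^2}{\alpha_2n}+e_2(2+\log n).$$

Finally, $\mathbb E\Gamma_t\le a_t+4\ell R\sqrt{\alpha_1n}$ and $R(\mathbb Er_t^2)^{1/2}\le Ru$. Substituting the values of $n$ and $u$ proves the proposition. $\square$

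### A.7 Proof of Theorem 3.7

Here $\omega\le3\alpha_2^{3/4}$. Proposition 3.6 gives (3.5) with

$$\delta\le C\big(\eta+(\Lambda^2+d)\alpha_2^{1/3}\big)\le C\varepsilon^2 .$$

Also $\sigma^2d=\varepsilon^2$, $\alpha_1d\le\varepsilon^2$ and $e_N\le2\varepsilon^2$. Theorem 3.5 now gives the claim for $t\ge t_0$, because $\alpha_1\sigma t_0\le2$ allows $t_0$ to be absorbed into the constant. For $t<t_0$, the claim follows from $\mathcal W_2^2\le d/4$. $\square$
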